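# A COMPARISON INEQUALITY FOR MINIMAX ESTIMATION WITH SAMPLED DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Donoho and Johnstone (1999) showed that equispaced noisy samples and continuum white noise give asymptotically equal minimax mean-squared errors over certain Besov balls. We show that this is an instance of a non-asymptotic inequality, valid for every convex class, every pair of linear Gaussian experiments and every quadratic loss. If squared distances between signals in the second experiment exceed those in the first by at most $b^2$, then the root minimax risk of the first exceeds that of the second by at most $\omega(b)/\sqrt2$, where $\omega$ is the modulus of continuity. The constant is best possible, and entire risk functions can be transferred.

For sampled data, equality of minimax constants is thereby reduced to a quadrature bound, whatever the class and the design. The method also shows that, when the modulus at the noise level is negligible, the minimax constant does not depend on the function applied to the squared error.

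*Key words and phrases:* Besov spaces, comparison of experiments, minimax estimation, modulus of continuity, mutual information, restricted isometry, white noise equivalence.

## 1. Introduction

An unknown function $f$ on a probability space $(\mathcal T,\mu)$ is measured at fixed points,

$$\tilde y_i=f(t_i)+\sigma z_i,\qquad i=1,\dots,n,\tag{1.1}$$

with independent $N(0,1)$ errors $z_i$. If $f$ is known to lie in a class $\mathcal G$, the usual benchmark is

$$\tilde M(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}E\|\hat f-f\|^2_{L^2(\mu)}.\tag{1.2}$$

Exact evaluations of such risks are mostly carried out in a different model,

$$Y=f+\epsilon_nZ,\qquad \epsilon_n=\sigma/\sqrt n,\tag{1.3}$$

where $Z$ is white noise on $L^2(\mu)$. Write $M(\mathcal G)$ for the minimax risk in (1.3). The question is when $\tilde M(\mathcal G)\sim M(\mathcal G)$.

One answer comes from asymptotic equivalence in Le Cam's sense (Brown and Low (1996), Reiß (2008)). This requires smoothness above half the dimension, and it fails at that threshold (Brown and Zhang (1998)). Other answers treat particular classes, such as Sobolev ellipsoids (Nussbaum (1985)).

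Donoho and Johnstone (1999) went below the Le Cam threshold. For equispaced points in $[0,1]$ and wavelet-normed Besov and Triebel balls they proved $\tilde M\ge M(1+o(1))$. They also proved the reverse inequality for estimators acting on each wavelet coefficient separately. This gives $\tilde M\sim M$ for Besov balls with $p\le q$, where such estimators are asymptotically minimax.

Their argument, like the equivalence theory, builds a map from one kind of data to the other. It also needs the form of the minimax estimator, which is known for few classes. We show that neither is necessary. For *every* convex class $\mathcal F$, every design, every $n$ and every $\sigma$, provided one of the two risks is finite,

$$\Big|\sqrt{\tilde M(\mathcal F)}-\sqrt{M(\mathcal F)}\Big|\le\Big(\frac12\sup_{u\in\mathcal F-\mathcal F}\Big|\frac1n\sum_{i=1}^nu(t_i)^2-\int u^2d\mu\Big|\Big)^{1/2}.\tag{1.4}$$

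Each half of (1.4) is a special case of a one-sided inequality between arbitrary linear Gaussian experiments, which is our main result.

### 1.1. The comparison inequality

Throughout, $\mathcal F$ is a convex subset of a real vector space and $\mathcal U=\mathcal F-\mathcal F$. We write $\mathcal G$ for any subset of $\mathcal F$ that is star-shaped about one of its points, for example $\mathcal F$ itself. The letters $K$ and $A$ denote linear maps into separable Hilbert spaces. In the experiment $K$ we observe $Y=Kf+\epsilon Z$ and estimate $Af$. Put

$$R_K(T,f,\epsilon)=E\|T(Y)-Af\|^2,\qquad M_K(\epsilon,\mathcal G)=\inf_T\sup_{f\in\mathcal G}R_K(T,f,\epsilon).$$

The modulus of continuity, familiar from optimal recovery (Donoho (1994)), is

$$\omega_K(\delta)=\sup\{\|Au\|:\ u\in\mathcal U,\ \|Ku\|\le\delta\}.$$

Since $\mathcal U$ is convex and contains $0$, we have $\omega_K(c\delta)\le c\,\omega_K(\delta)$ for $c\ge1$. Hence

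$$\|Au\|^2\le\omega_K(\delta)^2\,(1+\|Ku\|^2/\delta^2),\qquad u\in\mathcal U.\tag{1.5}$$

**Theorem 1.1.** *Let $b,\omega>0$, and suppose that for all $u\in\mathcal U$*

$$\|K_2u\|^2\le\|K_1u\|^2+b^2,\tag{1.6}$$

$$\|Au\|^2\le\omega^2(1+\|K_1u\|^2/b^2).\tag{1.7}$$

(a) *For all $\epsilon,h>0$ and every estimator $T_2$ there is an estimator $T_1$ with*

$$R_{K_1}(T_1,f,\epsilon)\le R_{K_2}(T_2,f,\epsilon\sqrt{1+h})+\frac{\omega^2}2\Big(1+\frac1h\Big)\qquad\text{for all }f\in\mathcal F.$$

(b) *For all $\epsilon>0$ and every star-shaped $\mathcal G\subset\mathcal F$,*

$$\sqrt{M_{K_1}(\epsilon,\mathcal G)}\le\sqrt{M_{K_2}(\epsilon,\mathcal G)}+\omega/\sqrt2.\tag{1.8}$$

The only real hypothesis is (1.6). Indeed, (1.7) holds with $\omega=\omega_{K_1}(b)$ by (1.5), and it holds with $\omega=b$ if $A$ is $K_1$ or $K_2$.

Thus an experiment that is nearly as good at separating *two* members of a convex class is nearly as good for every quadratic estimation problem on that class. Since $A$ is arbitrary, this includes derivatives, linear functionals and ill-posed inverse problems. Since (a) holds at each $f$, it also transfers adaptivity results and oracle inequalities. The estimator $T_1$ comes from a separation argument, and we give no algorithm for it.

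### 1.2. Upper and lower bounds for sampled data

Let $\|u\|$ be the $L^2(\mu)$ norm and $\|u\|_n^2=n^{-1}\sum u(t_i)^2$. For $\lambda\ge1$ define the quadrature errors

$$b_-(\lambda)^2=\sup_{u\in\mathcal U}\big(\|u\|^2-\lambda^2\|u\|_n^2\big),\qquad b_+(\lambda)^2=\sup_{u\in\mathcal U}\big(\|u\|_n^2-\lambda^2\|u\|^2\big).$$

**Theorem 1.2.** *For every design, every $\sigma>0$, every $\lambda\ge1$ and every star-shaped $\mathcal G\subset\mathcal F$,*

$$\sqrt{\tilde M(\mathcal G)}\le\lambda\sqrt{M(\mathcal G)}+b_-(\lambda)/\sqrt2,\tag{1.9}$$

$$\sqrt{M(\mathcal G)}\le\lambda\sqrt{\tilde M(\mathcal G)}+b_+(\lambda)/\sqrt2.\tag{1.10}$$

*In particular, $\tilde M(\mathcal G)\sim M(\mathcal G)$ if $0<M(\mathcal G)<\infty$ and $b_\pm(\lambda)^2=o(M(\mathcal G))$ for each fixed $\lambda>1$.*

The case $\lambda=1$ is (1.4).

### 1.3. Implications

First, *bounded variation and shape constraints.* On $[0,1]$ let $D_n=\sup_x|n^{-1}\#\{i:t_i\le x\}-x|$.

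**Corollary 1.3.** *Let $\mathcal G$ be any star-shaped class of functions with $|f|\le C_0$ and total variation at most $C_1$. Then*

$$\Big|\sqrt{\tilde M(\mathcal G)}-\sqrt{M(\mathcal G)}\Big|\le2\sqrt{C_0C_1D_n}.$$

For $t_i=i/n$ the right side has the parametric order $n^{-1/2}$. This covers bounded monotone functions, bounded convex functions and the critical space $B^1_{1,1}$.

Second, *Besov and Triebel balls with scattered points.* Say that a design in $[0,1]^d$ has *mesh* $\rho$ if the cube can be partitioned into sets $Q_1,\dots,Q_n$ of volume $1/n$, with every point of $Q_i$ within distance $\rho$ of $t_i$. Put

$$\alpha'=\alpha-d(1/p-1/2)_+,\qquad\gamma=\frac{\alpha}{\alpha'(2\alpha+d)}.$$

**Corollary 1.4.** *Let $0<p,q\le\infty$ and $\alpha>d/p$. Let $\mathcal G$ be a ball of $B^\alpha_{p,q}$ or $F^\alpha_{p,q}$ on $[0,1]^d$, in any equivalent quasi-norm. If $\sigma$ is fixed and the mesh satisfies $\rho_n=o(n^{-\gamma})$, then $\tilde M(\mathcal G)\sim M(\mathcal G)$. The exponent $\gamma$ cannot be lowered.*

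Regular grids qualify, because $\gamma<1/d$. For $d=1$, $\gamma$ is the exponent that determines the cutoff scale in Donoho and Johnstone (1999).

Third, *underdetermined linear models.* Let $X$ be a matrix with $N$ columns such that

$$\big|\|Xv\|^2-\|v\|^2\big|\le\eta\|v\|^2\quad\text{whenever $v$ has at most $2k$ nonzero entries.}\tag{1.11}$$

Let $M_X$ and $M_{\rm Id}$ be the minimax risks over $\mathcal G$ for estimating $\theta$ from $X\theta+\epsilon Z$ and from $\theta+\epsilon Z$.

**Corollary 1.5.** *Let $\eta\le1/4$, and let $\mathcal G$ be a star-shaped subset of the $\ell^1$ ball of radius $C$. Then each of $\sqrt{M_X}$ and $\sqrt{M_{\rm Id}}$ is at most $(1-2\eta)^{-1/2}$ times the other, plus $C\sqrt{8\eta/k}$.*

For the whole ball, put $t=\epsilon\sqrt{2\log(N\epsilon/C)}$. Donoho and Johnstone (1994) showed that $M_{\rm Id}\sim Ct$ when $N\epsilon/C\to\infty$ and $C/t\to\infty$. In that regime we get $M_X\sim Ct$ for every deterministic design satisfying (1.11) with $k\ge C/t$ and $\eta\to0$. For comparison, Raskutti, Wainwright and Yu (2011) obtained minimax rates for fixed designs. Su and Candès (2016) obtained the exact constant for sparse vectors and Gaussian random designs.

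### 1.4. Other loss functions

Le Cam equivalence also covers bounded functions of the squared error. In nonparametric problems these turn out to need no separate treatment.

**Theorem 1.6.** *Consider any sequence of problems $(\mathcal F,\mathcal G,K,A,\epsilon)$ with $0<M=M_K(\epsilon,\mathcal G)<\infty$ and $\omega_K(\epsilon)^2=o(M)$. Let $\ell\ge0$ be nondecreasing on $[0,\infty)$, continuous at $1$, and of at most linear growth. Then*

$$\inf_T\sup_{f\in\mathcal G}E\,\ell\big(\|T-Af\|^2/M\big)\to\ell(1).$$

So $\sqrt M$ is a sharp threshold. An error below $(1+\delta)\sqrt M$ can be guaranteed with probability tending to one. For every estimator, the worst-case probability of an error below $(1-\delta)\sqrt M$ tends to zero.

The squared modulus at $\epsilon_n$ is at most $\epsilon_n^2$ in (1.3), and at most $\lambda^2\epsilon_n^2+b_-(\lambda)^2$ in (1.1). Under the last condition of Theorem 1.2, Theorem 1.6 therefore applies to both models as soon as $M/\epsilon_n^2\to\infty$.

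Tsybakov (1997) proved this kind of result for ellipsoids. Ma, Verchand and Samworth (2024) determine minimax quantiles up to constant factors in a range of problems.

### 1.5. Precision of the comparison inequality

**Theorem 1.7.**

(a) *The constant $1/\sqrt2$ in* (1.8) *cannot be reduced.*

(b) *The linear dependence on $\omega$ persists for small $\omega$. There are examples with $\omega^2/M_{K_1}$ arbitrarily small and $\sqrt{M_{K_1}}\ge\sqrt{M_{K_2}}+\omega/15$.*

(c) *The quadrature error in* (1.9) *is necessary. If $\sqrt{\tilde M(\mathcal G)}\le\lambda\sqrt{M(\mathcal G)}+\Delta$ for all $\sigma$ and all line segments $\mathcal G\subset\mathcal F$, then $b_-(\lambda')\le c(\lambda,\lambda')\Delta$ for every $\lambda'>\lambda$.*

(d) *Inequality* (1.8) *fails, with any constant, if $\mathcal F$ is only star-shaped, or if the Hilbert norm in the loss is replaced by an $\ell^1$ norm.*

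When $b=0$, (1.6) holds on the whole span of $\mathcal U$, and the second experiment is a randomization of the first (Hansen and Torgersen (1974)). For $b>0$ no such randomization need exist, and $b$ may be far larger than $\epsilon$. DeVore, Nowak, Parhi, Petrova and Siegel (2025) combine statistical and optimal-recovery errors for Besov balls, at the level of rates.

In form, Theorem 1.1 resembles the Sudakov–Fernique inequality with an error term (Chatterjee (2005)). It also resembles the fact that contracting the input of a Gaussian channel lowers the mutual information (Aishwarya and Li (2025)). Those results need no convexity, whereas by (d) the comparison of risks does.

Several ideas in the proofs come from information theory.

- We use the derivative formula of Guo, Shamai and Verdú (2005).
- Reading off a Bayes risk from a weak auxiliary observation is standard; see Barbier, Krzakala, Macris, Miolane and Zdeborová (2019).
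- Proposition 3.1 is a Gaussian form, with slack, of the tensorization of the "less noisy" order (Körner and Marton (1977), Polyanskiy and Wu (2017)).
- The use of reverse hypercontractivity for strong converses follows Liu, van Handel and Verdú (2020).

The step that returns from information to risk with no loss in the constant is Proposition 3.2.

### 1.6. Contents

Section 2 sets up Bayes risks and their relation to information. Section 3 proves Theorems 1.1 and 1.2 and the corollaries, and Section 4 proves Theorem 1.6. All lemmas are proved in Section 5, and Theorem 1.7 in Section 6.

## 2. Bayes Risk and Information

It is convenient to index experiments by the *precision* $s=\epsilon^{-2}$ and to write the data as $\sqrt s\,Kf+Z$. Precision can always be lowered by adding noise. Estimators may be randomized, though for a convex loss this does not help.

### 2.1. Reduction to finite priors

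For a finitely supported prior $\pi$ on $\mathcal F$, let $B_K(s)=B_K(s,\pi)$ be the Bayes risk for estimating $Af$. It is nonincreasing in $s$. The following two lemmas are standard in kind.

**Lemma 2.1.** *Let $g:\mathcal F\to[0,\infty]$ satisfy $B_K(\epsilon^{-2},\pi)\le\int g\,d\pi$ for every finitely supported $\pi$. Then some estimator has $R_K(T,f,\epsilon)\le g(f)$ for all $f\in\mathcal F$.*

**Lemma 2.2.** *If $\mathcal G$ is star-shaped and $c\ge1$, then $M_K(c\epsilon,\mathcal G)\le c^2M_K(\epsilon,\mathcal G)$.*

Once $\pi$ is fixed, sufficiency lets us replace each Hilbert space by the span of the image of the support of $\pi$. All Bayesian calculations below are therefore finite-dimensional.

### 2.2. Probing the target

Let $f\sim\pi$. With independent noises, form

$$Y_1=\sqrt{s_1}\,K_1f+Z_1,\qquad Y_2=\sqrt{s_2}\,K_2f+Z_2,\qquad V=\sqrt\tau\,Af+Z_0.$$

We call $V$ the *probe*. It is a direct look at the target, used only in the analysis. Write $I$ for mutual information, and put

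$$J(s_1,s_2,\tau)=I(f;V\mid Y_1,Y_2).$$

The posterior means without and with the probe, and their difference, are

$$\hat f=E(f\mid Y_1,Y_2),\qquad\hat f^+=E(f\mid Y_1,Y_2,V),\qquad U=\hat f^+-\hat f.$$

**Lemma 2.3.** *$J$ is continuously differentiable on $[0,\infty)^3$ and vanishes at $\tau=0$. Its derivatives are*

$$\frac{\partial J}{\partial s_i}=-\frac12E\|K_iU\|^2,\qquad\frac{\partial J}{\partial\tau}=\frac12E\|A(f-\hat f)\|^2-\frac12E\|AU\|^2.\tag{2.1}$$

The same random vector $U$ appears in all three derivatives, and it is a difference of two points of $\mathcal F$. This is where convexity enters.

**Lemma 2.4.** *If a quadratic form $Q$, possibly indefinite, satisfies $Q(u)\le c$ on $\mathcal U$, then $EQ(U)\le c/2$.*

For a single experiment $K$ at precision $s$, we write $J_K(s,\tau)=I(f;V\mid Y)$. Thus $J_{K_1}(s,\tau)=J(s,0,\tau)$ and $J_{K_2}(s,\tau)=J(0,s,\tau)$.

## 3. Shorter Distances Do not Make Things Easier

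### 3.1. Exchanging the experiments

We first show that the probe adds hardly more information after $K_1$ than after $K_2$.

**Proposition 3.1.** *Under* (1.6), $J_{K_1}(s,\tau)\le J_{K_2}(s,\tau)+sb^2/4$.

**Proof.** For $0\le x\le s$, (2.1) and Lemma 2.4 give

$$\frac d{dx}J(x,s-x,\tau)=\frac12E\big(\|K_2U\|^2-\|K_1U\|^2\big)\le\frac{b^2}4.$$

Integrate from $0$ to $s$. ∎

### 3.2. Removing the probe

Next we show that the information in the probe determines the Bayes risk, up to a small change of precision. The idea is to trade the probe gradually for more data.

**Proposition 3.2.** *Let $\tau>0$. We always have*

$$\frac2\tau J_K(s,\tau)\le B_K(s).\tag{3.1}$$

*If $\|Au\|^2\le a^2+L^2\|Ku\|^2$ on $\mathcal U$, then also*

$$B_K(s+L^2\tau)\le\frac2\tau J_K(s,\tau)+\frac{a^2}2.\tag{3.2}$$

**Proof.** By (2.1), $\partial J_K/\partial\tau\le B_K(s)/2$, which gives (3.1). For $0\le x\le\tau$, (2.1), Lemma 2.4 and the monotonicity of $B_K$ give

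$$\begin{aligned}\frac d{dx}J_K(s+L^2x,\tau-x)&=-\frac12B_K(s+L^2x)+\frac12E\big(\|AU\|^2-L^2\|KU\|^2\big)\\&\le-\frac12B_K(s+L^2\tau)+\frac{a^2}4.\end{aligned}$$

Integrate from $0$ to $\tau$, and use $J_K(s+L^2\tau,0)=0$. ∎

### 3.3. Proof of Theorem 1.1

Put $s=\epsilon^{-2}/(1+h)$, $L=\omega/b$ and $\tau=hs/L^2$, so that $s+L^2\tau=\epsilon^{-2}$. By (1.7), inequality (3.2) applies to $K_1$ with $a=\omega$. For every finitely supported prior,

$$\begin{aligned}B_{K_1}(\epsilon^{-2})&\le\frac2\tau J_{K_1}(s,\tau)+\frac{\omega^2}2\\&\le\frac2\tau J_{K_2}(s,\tau)+\frac{sb^2}{2\tau}+\frac{\omega^2}2\\&\le B_{K_2}(s)+\frac{\omega^2}{2h}+\frac{\omega^2}2.\end{aligned}$$

The three steps are (3.2), Proposition 3.1 and (3.1). Now $B_{K_2}(s)\le\int R_{K_2}(T_2,f,\epsilon\sqrt{1+h})\,d\pi$, so Lemma 2.1 gives (a).

By (a) and Lemma 2.2,

$$M_{K_1}(\epsilon,\mathcal G)\le(1+h)M_{K_2}(\epsilon,\mathcal G)+(1+1/h)\,\omega^2/2.$$

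The infimum of the right side over $h>0$ is $(\sqrt{M_{K_2}}+\omega/\sqrt2)^2$. This is (b). ∎

### 3.4. Sampled data

Model (1.1) is the experiment $Sf=n^{-1/2}(f(t_i))_{i\le n}$ at noise level $\epsilon_n$. Take $A={\rm Id}$, the natural map into $L^2(\mu)$.

For (1.9), apply Theorem 1.1 at noise level $\lambda\epsilon_n$ with $K_1=\lambda S$, $K_2={\rm Id}$ and any $\omega=b>b_-(\lambda)$. Then $M_{K_1}=\tilde M$, and $M_{K_2}\le\lambda^2M$ by Lemma 2.2. For (1.10), do the same with $K_1=\lambda\,{\rm Id}$, $K_2=S$ and any $\omega=b>b_+(\lambda)$. This proves Theorem 1.2. Only the linearity of $S$ was used.

The corollaries now reduce to deterministic estimates.

**Lemma 3.3.**

(a) *If $\mathcal F$ consists of all $f$ with $|f|\le C_0$ and variation at most $C_1$, then $b_\pm(1)^2\le8C_0C_1D_n$.*

(b) *If $\mathcal F$ is a ball of $B^{\alpha'}_{r,\infty}[0,1]^d$ with $2\le r\le\infty$ and $\alpha'>d/r$, and the design has mesh $\rho$, then $b_\pm(\lambda)\le c(\lambda,\mathcal F)\rho^{\alpha'}$ for every $\lambda>1$.*

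(c) *Under* (1.11), $\big|\|Xu\|^2-\|u\|^2\big|\le2\eta\|u\|^2+2\eta\|u\|_1^2/k$ *for all $u$.*

Corollary 1.3 follows from (a). For Corollary 1.5, replace $S$ by $X$, let $\mathcal F$ be the $\ell^1$ ball, and take $\lambda^2=(1-2\eta)^{-1}\le2$. Then (c) gives $b_\pm(\lambda)^2\le16\eta C^2/k$.

For Corollary 1.4, put $r=\max(p,2)$, so that $\alpha'>d/r$. The standard embeddings place $\mathcal G$ in a ball $\mathcal F$ of $B^{\alpha'}_{r,\infty}$. The classical rate is $M(\mathcal G)\asymp n^{-2\alpha/(2\alpha+d)}=n^{-2\gamma\alpha'}$. So (b) and Theorem 1.2 give $\tilde M\sim M$.

To see that $\gamma$ cannot be lowered, spread the observations equally over a regular grid of spacing $\rho$. Then $\mathcal G$ contains functions $\pm f$ that vanish on the grid and have $\|f\|\ge c\rho^{\alpha'}$: take a smooth bump in one cell if $p<2$, and in every cell if $p\ge2$. Hence $\tilde M\ge c^2\rho^{2\alpha'}$, and $\tilde M/M\to\infty$ if $\rho n^\gamma\to\infty$.

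## 4. The Loss Function Does not Change the Constant

### 4.1. From a small probability to a mean

Proposition 3.2 has a second consequence. Any accuracy attained with probability $\beta$ can be attained in mean square, given slightly more data.

**Lemma 4.1.** *Let $0<\beta<1$ and $h>0$. Suppose that an estimator $T$ at precision $s$ satisfies $P_f\{\|T-Af\|^2\le q(f)\}\ge\beta$ for all $f\in\mathcal G$. Then some estimator $T'$ at precision $(1+2h)s$ satisfies*

$$E_f\|T'-Af\|^2\le q(f)+\Big(\frac12+\frac{2(1+h)}{h^2}\log\frac1\beta\Big)\,\omega_K(s^{-1/2})^2,\qquad f\in\mathcal G.$$

### 4.2. The lower bound in Theorem 1.6

Fix $x,\beta\in(0,1)$, and choose $h$ with $x(1+2h)<1$. Suppose that some $T$ had $P_f\{\|T-Af\|^2\le xM\}\ge\beta$ throughout $\mathcal G$. Lemmas 2.2 and 4.1 would then give

$$M/(1+2h)\le xM+o(M),$$

which is eventually false. So the lower limit of the minimax $\ell$-risk is at least $(1-\beta)\ell(x)$. Let $\beta\to0$ and $x\to1$.

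### 4.3. The upper bound in Theorem 1.6

Fix an integer $m\ge2$. Put $\beta=h=m^{-2}$ and $s_j=\epsilon^{-2}(1+2h)^{j-m}$ for $0\le j\le m$. At all these precisions the last term in Lemma 4.1 is bounded by one number $\zeta=o(M)$. We construct an estimator in three steps.

1. *Initialization.* By Lemma 2.2, choose $T_0$ at precision $s_0$ with maximum risk at most $R_0=(1+2h)^{m+1}M$.
2. *Iteration.* Let $W_j=\|T_j-Af\|^2$ and $q_j=q_j(f)=\min\{q:P_f(W_j\le q)\ge\beta\}$. Lemma 4.1 gives $T_{j+1}$ at precision $s_{j+1}$ with $EW_{j+1}\le q_j+\zeta$.
3. *Averaging.* Compute $T_0,\dots,T_{m-1}$ from the data by adding noise, and let $\bar T$ be their average.

Since $P(W_j\ge q_j)\ge1-\beta$,

$$0\le E(W_j-q_j)_+\le EW_j-(1-\beta)q_j.\tag{4.1}$$

By induction, $q_j\le\bar q:=(R_0+m\zeta)/(1-\beta)^m$ for $j<m$. The right side of (4.1) is then at most $EW_j-EW_{j+1}+\zeta+\beta\bar q$. Summing over $j$ and using Jensen's inequality, we get, for all $f\in\mathcal G$,

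$$E\big(\|\bar T-Af\|^2-\bar q\big)_+\le\frac1m\sum_{j<m}E(W_j-q_j)_+\le\frac{R_0+m\zeta}m+\beta\bar q\le\frac{2\bar q}m.$$

Along the sequence of problems, $\bar q/M$ tends to a limit equal to $1+O(1/m)$. Letting $m\to\infty$ slowly, we obtain

$$\sup_{f\in\mathcal G}E\big(\|\bar T-Af\|^2/M-1\big)_+\to0.$$

Finally, $\ell(x)\le\ell(1+\delta)+c_\delta(x-1)_+$ for each $\delta>0$. Theorem 1.6 follows. ∎

## 5. Proofs of Lemmas

### 5.1. Proof of Lemma 2.1

Points where $g=\infty$ may be ignored. Take $f_1,\dots,f_m$ among the others. Let $\mathcal R\subset\mathbb R^m$ be the set of vectors that dominate, coordinatewise, the risk vector of some estimator. It is convex because the loss is convex.

If $(g(f_i))$ were outside the closure of $\mathcal R$, a separating hyperplane would give a prior with $\int g\,d\pi<B_K(\epsilon^{-2},\pi)$. So for every $\delta>0$ some estimator has risk at most $g(f_i)+\delta$ at each $f_i$.

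Now fix $f_0$ with $g(f_0)<\infty$. The laws $P_f$ of the data are mutually absolutely continuous. In the Hilbert space of estimators that are square integrable under $P_{f_0}$, consider the sets

$$\{T:R_K(T,f,\epsilon)\le g(f)+\delta\},\qquad f\in\mathcal F,\ \delta>0.$$

They are convex, and closed by Fatou's lemma, hence weakly closed. Those with $f=f_0$ are bounded, hence weakly compact. Every finite intersection is nonempty, so the whole family has a common point. ∎

### 5.2. Proof of Lemma 2.2

After a translation, $\mathcal G$ is star-shaped about $0$. If $Y=Kf+c\epsilon Z$, then $Y/c$ is an observation of $f/c\in\mathcal G$ at noise level $\epsilon$. The estimator $cT(Y/c)$ has risk $c^2R_K(T,f/c,\epsilon)$. ∎

### 5.3. Proof of Lemma 2.3

Guo, Shamai and Verdú (2005) show that, for a square integrable random vector $\xi$ and an independent standard Gaussian vector $Z$,

$$I(\xi;\sqrt s\,\xi+Z)=\frac12\int_0^sE\|\xi-E(\xi\mid\sqrt x\,\xi+Z)\|^2dx.$$

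Put $H(s_1,s_2,\tau)=I(f;Y_1,Y_2,V)$. Use the chain rule, and apply the formula to one observation conditionally on the other two. This gives

$$\frac{\partial H}{\partial s_i}=\frac12E\|K_i(f-\hat f^+)\|^2,\qquad\frac{\partial H}{\partial\tau}=\frac12E\|A(f-\hat f^+)\|^2.$$

For fixed $(f,Z_0,Z_1,Z_2)$, the posterior weights are continuous in $(s_1,s_2,\tau)\in[0,\infty)^3$. By bounded convergence, so are these derivatives.

We have $J=H(s_1,s_2,\tau)-H(s_1,s_2,0)$. For any linear map $K$, orthogonality of martingale increments gives

$$E\|K(f-\hat f)\|^2=E\|K(f-\hat f^+)\|^2+E\|KU\|^2,$$

and (2.1) follows. ∎

### 5.4. Proof of Lemma 2.4

Given $(Y_1,Y_2)$, let $g$ and $g'$ be independent copies of $\hat f^+$. Both are finite convex combinations of points of $\mathcal F$, so $g-g'\in\mathcal U$. Both have conditional mean $\hat f$, so the cross term vanishes and $2EQ(U)=EQ(g-g')\le c$. ∎

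### 5.5. Proof of Lemma 3.3

**Part a.** Koksma's inequality (Kuipers and Niederreiter (1974), Chapter 2) states that $|n^{-1}\sum g(t_i)-\int g|\le TV(g)D_n$. Apply it to $g=u^2$, for which $TV(u^2)\le2\|u\|_\infty TV(u)\le8C_0C_1$.

**Part b.** Use a sufficiently regular, compactly supported orthonormal wavelet basis $(\psi_{jk})$ of the cube, obtained by tensor products from Cohen, Daubechies and Vial (1993). Include the scaling functions in the coarsest level. Write $u=\sum_ju_j$ with $u_j=\sum_k\theta_{jk}\psi_{jk}$. For $u\in\mathcal U$ the series converges uniformly, and

$$\|\theta_{j\cdot}\|_r\le c2^{-j(\alpha'+d/2-d/r)},\qquad\|\theta_{j\cdot}\|_2\le\min(\|u\|,c2^{-j\alpha'}).\tag{5.1}$$

Define $t(x)=t_i$ on $Q_i$, so that $\|u\|_n=\|u\circ t\|$.

Suppose $2^j\rho\le1$. Then $\psi_{jk}\circ t-\psi_{jk}$ is bounded by $c2^{jd/2}2^j\rho$ and supported in a cube of side $c2^{-j}$. These cubes have bounded overlap, so

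$$\|u_j\circ t-u_j\|\le c2^j\rho\,\|\theta_{j\cdot}\|_2.$$

Suppose $2^j\rho>1$. The sets $\{x:t(x)\in{\rm supp}\,\psi_{jk}\}$ have volume at most $c\rho^d$ and bounded overlap, so

$$\|u_j\circ t\|\le\|u_j\circ t\|_{L^r}\le c2^{jd/2}\rho^{d/r}\|\theta_{j\cdot}\|_r\le c\rho^{d/r}2^{-j(\alpha'-d/r)}.$$

The same final bound holds for $\|u_j\|$.

Now fix $0<\delta<1$ and sum over $j$. In (5.1), use the bound $\|u\|$ when $2^j\rho\le\delta$, and the bound $c2^{-j\alpha'}$ otherwise. We obtain

$$\big|\|u\|_n-\|u\|\big|\le c\delta\|u\|+c(\rho/\delta)^{\alpha'}.$$

For small $\delta$, each of $\|u\|$ and $\|u\|_n$ is therefore at most $\sqrt\lambda$ times the other, plus $c_\lambda\rho^{\alpha'}$. Square this, using $(x+y)^2\le\lambda x^2+\lambda y^2/(\lambda-1)$.

**Part c.** As in Candès, Romberg and Tao (2006), split $u$ into blocks $u_0,u_1,\dots$ of $k$ coordinates, in decreasing order of magnitude. Then $\|u_{j+1}\|\le\|u_j\|_1/\sqrt k$, so $\sum\|u_j\|\le\|u\|+\|u\|_1/\sqrt k$. By (1.11),

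$$|\langle u_i,(X^TX-{\rm Id})u_j\rangle|\le\eta\|u_i\|\|u_j\|.$$

Sum over $i$ and $j$. ∎

### 5.6. Proof of Lemma 4.1

We use the following case of the reverse hypercontractive inequality of Borell (1982). Let $Z,Z''$ be independent standard Gaussian vectors, let $0<p<1$, and put $Z'=\sqrt{1-p}\,Z+\sqrt p\,Z''$. Then, for bounded $g\ge0$,

$$E\log E\{g(Z')\mid Z\}\ge p^{-1}\log Eg(Z')^p.\tag{5.2}$$

Put $w=\omega_K(s^{-1/2})$. We may assume $0<w<\infty$, since otherwise there is nothing to prove. Fix a finitely supported prior on $\mathcal G$. Project $T$ onto the span of the possible targets, which does not increase its error, and regard it as a randomized function of the finite-dimensional sufficient statistic.

Let $Y$ have precision $s'=(1+h)s$. Add noise to obtain $Y'$ of precision $s$, and let $\nu_Y$ be the law of $T(Y')$ given $Y$. This kernel does not depend on $f$. Put

$$\Pi=\nu_Y\{v:\|v-Af\|^2\le q(f)\}.$$

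The standardized noises in $Y$ and $Y'$ are related as in (5.2), with $p=h/(1+h)$. For fixed $f$, let $g$ be the probability that $\|T-Af\|^2\le q(f)$, given the noise in $Y'$. Then $Eg^p\ge Eg\ge\beta$, and so

$$E\log\frac1\Pi\le\frac{1+h}h\log\frac1\beta.\tag{5.3}$$

Write $D$ for Kullback–Leibler divergence. Then $I(f;V\mid Y)$ is the minimum of $E\,D(P_{V|f}\|Q_Y)$ over kernels $Q$. Choose $Q_Y=\int N(\sqrt\tau v,{\rm Id})\,\nu_Y(dv)$. Discard the part of this mixture outside the ball that defines $\Pi$, and use the convexity of $D$ on the rest. We get

$$J_K(s',\tau)\le E\log\frac1\Pi+\frac\tau2Eq(f).\tag{5.4}$$

By (1.5), inequality (3.2) applies with $a=w$ and $L^2=w^2s$. Take $\tau=h/w^2$, so that $s'+L^2\tau=(1+2h)s$. Then (3.2), (5.3) and (5.4) give

$$B_K((1+2h)s)\le Eq(f)+\Big(\frac12+\frac{2(1+h)}{h^2}\log\frac1\beta\Big)w^2.$$

Apply Lemma 2.1, with an infinite bound outside $\mathcal G$. ∎

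## 6. Precision of the Comparison Inequality

We now prove Theorem 1.7. One elementary fact is used twice. Consider the uniform mixture of $N$ Gaussian shifts with orthogonal means of length $a$, at noise level $\epsilon$. Its $\chi^2$ divergence from pure noise is

$$(e^{a^2/\epsilon^2}-1)/N.\tag{6.1}$$

### 6.1. The constant

Let $\mathcal F$ be the convex hull of the unit vectors $e_1,\dots,e_N$. Take $K_1=0$, $K_2=A={\rm Id}$ and $b=\omega=\sqrt2$. Then $M_{K_1}=1-1/N$ and $M_{K_2}\le N\epsilon^2$. Letting $\epsilon\to0$ and then $N\to\infty$ proves (a). In this limit, (1.8) is Jung's inequality between the radius and the diameter of a set in Hilbert space.

### 6.2. Small perturbations

Fix $m\ge3$. Let $\mathcal F$ be the set of probability vectors $\theta=(\theta_{ij})$, $i\le N$, $j\le N'$, and put $x_i=\sum_j\theta_{ij}$. Define

$$K_2\theta=A\theta=(x,m\theta),\qquad K_1\theta=\big((1-6/m^2)x,\,m\theta\big).$$

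Conditions (1.6) and (1.7) hold with $b=\omega=5/m$. Choose $\epsilon$ by $\epsilon\sqrt{2\log N}=1-5/m^2$. As $N\to\infty$, the largest noise coordinate in the first block tends in probability to $1-5/m^2$.

In the experiment $K_2$, use the estimate $(e_{\hat\imath},0)$, where $\hat\imath$ indexes the largest observation in the first block. Put $v=1-\max x_i$, and note that $\|\theta\|^2\le\|x\|^2\le1-v$. The loss is always at most $2+m^2(1-v)$, which is at most $m^2$ when $v\ge2/m^2$.

When $v<2/m^2$, the largest $x_i$ exceeds the others by more than $1-4/m^2$. So $\hat\imath$ finds it with probability tending to one, uniformly in $\theta$. On that event the loss is at most $2v^2+m^2(1-v)\le m^2$. Hence $M_{K_2}\le m^2+o(1)$.

In the experiment $K_1$, use the uniform prior on the vertices $(i,j)$. The posterior means satisfy $\|\hat\theta\|^2\le\|\hat x\|^2\le\max\hat x_i$. So the Bayes risk is at least $(1+m^2)(1-P^*)$, where $P^*=E\max\hat x_i$ is the best probability of guessing $i$.

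If $N'$ grows fast enough, (6.1) shows that the second block is asymptotically useless for this guess. The signal in the first block has height $1-6/m^2$, below the largest noise coordinate. Hence $P^*\to0$ and $M_{K_1}\ge m^2+1-o(1)$. Since $\sqrt{m^2+1}-m>1/(3m)=\omega/15$, part (b) follows.

### 6.3. Necessity of the quadrature error

Let $\varphi(x)^2$ be the minimax risk for estimating $\theta\in[0,1]$ from $x\theta+z$. The function $\varphi$ is nonincreasing, and $x\varphi(x)\to1$ as $x\to\infty$. So we can fix $x$ with $c_0=\varphi(x/\lambda')-\lambda\varphi(x)>0$.

Suppose that $u=f-g\in\mathcal U$ has $\|u\|>\lambda'\|u\|_n$. Let $\mathcal G$ be the segment from $g$ to $f$, and choose $\sigma$ so that $\epsilon_n=\|u\|/x$. Then

$$\sqrt{M(\mathcal G)}=\|u\|\varphi(x),\qquad\sqrt{\tilde M(\mathcal G)}\ge\|u\|\varphi(x/\lambda').$$

The hypothesis gives $c_0\|u\|\le\Delta$. Thus $b_-(\lambda')\le\Delta/c_0$, which is (c).

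### 6.4. Convexity and quadratic loss

**Convexity.** Let $\mathcal F=\{te_i:0\le t\le1,\ i\le2N\}$. Take $K_1={\rm Id}$ and $K_2u=Au=2^{-1/2}\sum(-1)^iu_i$. Differences of points of $\mathcal F$ have at most two nonzero entries, so (1.6) and (1.7) hold with $b=\omega$ arbitrarily small. Clearly $M_{K_2}\le\epsilon^2$. By (6.1), the uniform priors on the even and on the odd $e_i$ become indistinguishable in $K_1$ as $N\to\infty$. So $\liminf M_{K_1}\ge1/2$ for every fixed $\epsilon$.

**Quadratic loss.** Put $\delta=N^{-1/4}$ and $\epsilon=1$, and measure errors in $x\in\mathbb R^N$ by the square of $|x|=N^{-1}\sum|x_i|$. Let

$$\mathcal F=\{(t,x):-1\le t\le1,\ |x-t\delta\mathbf 1|\le1.1\,\delta\},$$

with $K_1(t,x)=x$ and $K_2(t,x)=(x,t\log N)$. Then (1.6) holds with $b=2\log N$, and the modulus at $b$ is at most $b/\sqrt N=o(\delta)$. In $K_2$, the last observation gives an estimate $\hat t$ with variance $(\log N)^{-2}$. So $\hat t\delta\mathbf 1$ has root risk at most $(1.1+o(1))\delta$.

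In $K_1$, let $t=\pm1$ with equal probabilities and $x_i=t\delta\xi_i$. Here the $\xi_i$ are independent, equal to $1$ with probability $3/4$ and to $-3$ otherwise. Since $E|\xi_i-1|=1$, this prior lies in $\mathcal F$ with probability tending to one.

The laws of $\xi_i$ and $-\xi_i$ share their first two moments. Hence the squared Hellinger distance between the laws of the data for $t=1$ and $t=-1$ is $O(N\delta^6)=o(1)$. A shift of order $\delta$ in one coordinate is also negligible, so $(t,\xi_i)$ is asymptotically independent of the data in total variation.

Every estimator therefore has $E|\hat x-x|\ge(E|\xi_i|-o(1))\delta=(1.5-o(1))\delta$. Conditioning the prior on $\mathcal F$ changes this by $o(\delta)$, since estimates may be clipped to $[-3\delta,3\delta]^N$. The two root minimax risks thus differ by at least $(0.4-o(1))\delta$, while the modulus is $o(\delta)$. This proves (d). ∎
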